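\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ga}{\alpha}\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}\newcommand{\gd}{\delta}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\Cn}{\mathrm{Cn}}\newcommand{\Coh}{\mathrm{Coh}}
\newcommand{\ev}{\mathrel{|}\joinrel\sim}
\newcommand{\sev}{\ev_{\preceq}}
\newcommand{\wev}{\ev^{w}_{\preceq}}
\newcommand{\To}{\Rightarrow}
\newcommand{\tri}{\vartriangleright}
\newcommand{\inh}{\trianglerighteq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Entrenchment without Disjunction:\\ The Logic of Transitive and Monotone Entrenchment Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Georgatos' representation of nonmonotonic consequence to entrenchment relations with no disjunction property. Allowing the entrenchment relation to use new atoms, we characterize the maxiconsistent inference of transitive relations, of monotone relations, and of relations satisfying Bounded Cut or Bounded Right Monotonicity. Over a countably infinite set of atoms, transitivity gives a logic strictly between strongly cumulative and preferential inference. Its entailment problem is $\Sigma^p_2$-complete, and its representation may need infinitely many new atoms. Without new atoms, we characterize the relations that are both the maxiconsistent and the weak maxiconsistent inference of a weak disjunctive relation which is transitive, or which is monotone.
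\end{abstract}

\section{Introduction}

Defeasible knowledge can be described by the conclusions it supports, or by an ordering that says how firmly each sentence is held. The first description leads to nonmonotonic consequence relations (\cite{Gab85}, \cite{KLM90}) and the second to entrenchment (\cite{GM88}, \cite{GM94}). Georgatos \cite{Geo97} joined them by a single construction, {\em maxiconsistent inference}. Given a premise $\ga$, one discards the sentences that are at most as entrenched as $\neg\ga$, forms the maximal theories within what is left, and accepts whatever each of them yields together with $\ga$. He showed that all nonmonotonic consequence relations arise in this way, and found entrenchment relations for the cumulative, the strongly cumulative and the preferential ones.

This correspondence leaves out the most natural class, the relations that are simply transitive. Its canonical representations satisfy Left Disjunction, and that property together with Transitivity makes inference monotonic. For transitive relations, \cite{Geo97} has two representation theorems. One is confined to preferential inference. The other covers strongly cumulative inference, but replaces the construction by a variant, {\em weak} maxiconsistent inference.

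The replacement turns out to be necessary. Let $p,q,r$ be consistent and mutually exclusive, and suppose
$$p\lor q\ev p,\qquad p\lor r\ev p,\qquad p\lor q\lor r\ev\neg p.$$
A strongly cumulative relation can accept these conditionals without accepting $p\ev\bot$. The maxiconsistent inference of a transitive entrenchment relation cannot. Transitive entrenchment thus has a logic of its own. We determine this logic and complete the correspondence, as follows.

\begin{itemize}
\item {\em Representation without disjunction.} We give necessary and sufficient Horn rules for a consequence relation to be represented by a transitive entrenchment relation, which may use new atoms. We do the same for Right Monotonicity, Bounded Right Monotonicity and Bounded Cut (Theorem~\ref{thm:main}).
\item {\em Representation in the same language.} In \cite{Geo97}, each preferential relation is obtained by both kinds of inference from one weak disjunctive transitive relation. We find the exact, strictly larger, class for which this is possible. With a monotone relation in place of a transitive one, the exact condition is Cautious Monotonicity (Theorem~\ref{thm:same}). The monotone representations of \cite{Geo97} required Loop.
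\item {\em A new logic.} Over a countably infinite set of atoms, the logic of transitive entrenchment lies strictly between the strongly cumulative and the preferential systems. It cannot be obtained from the former by Horn rules with a bounded number of premises (Theorem~\ref{thm:strict}). Its entailment problem is $\Sigma^p_2$-complete (Theorem~\ref{thm:complexity}), whereas preferential entailment is coNP-complete \cite{LM92}.
\item {\em Sharpness.} In the transitive case no fixed number of new atoms suffices for all finite languages, although two suffice up to an enormous size. For a countably infinite set of atoms, infinitely many may be needed, and no finitary rules characterize representability without new atoms (Section~\ref{sec:atoms}).
\end{itemize}

The closest work besides \cite{Geo97} is \cite{Geo99}, which obtains preferential inference from transitive relations satisfying Right Conjunction. Such partial orderings go back to Lindstr\"om and Rabinowicz \cite{LR91}, and sceptical inference from families of theories is developed by Bochman \cite{Boc01}. Rott \cite{Rot92}, Freund \cite{Fre93}, and Friedman and Halpern \cite{FH01} also use partial comparisons of sentences or events, but read conclusions off a direct comparison rather than off maximal theories. Our chains refine the sequences of conditionals used for Loop in \cite{KLM90} and \cite{Geo97}. The new feature is that a chain remembers the exceptions discarded along the way.

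Section 2 recalls entrenchment relations. Section 3 describes both kinds of inference without reference to maximal theories. Section 4 contains the representation theorems and their consequences, and Section 5 collects the resulting correspondence.

\section{Entrenchment Relations}

As in \cite{Geo97}, $\cl$ is a propositional language and $\vdash$ is a compact consequence relation on it that includes classical logic and satisfies the deduction theorem and disjunction in the premises. We write $\equiv$ for logical equivalence. A {\em theory} is a set $U=\Cn(U)$. We call $\cl$ {\em classical} if $\vdash$ is classical consequence.

For a set $S$ of new atoms, possibly empty, $\cl[S]$ is the extended language. In it, $\varphi\vdash\psi$ means that every substitution of $\top$ and $\bot$ for the atoms of $S$ gives an entailment of $\cl$. Sets of premises are handled by compactness. This extension is conservative, and it is classical if $\cl$ is.

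\begin{definition}[\cite{Geo97}]
An {\em entrenchment relation} is a reflexive relation $\preceq$ on sentences such that $\ga\vdash\gb\preceq\gc$ implies $\ga\preceq\gc$, and $\gc\preceq\ga\equiv\gb$ implies $\gc\preceq\gb$.
\end{definition}

To avoid negations we work with the contrapositive relation. Put
$$\ga\To\theta\quad\text{iff}\quad\neg\theta\preceq\neg\ga,
\qquad\qquad F(\ga)=\{\theta\mid\ga\To\theta\}.$$
Call a set $H$ {\em upward closed} if $\theta\in H$ and $\theta\vdash\eta$ imply $\eta\in H$. An entrenchment relation amounts to a family of upward closed sets $F(\ga)$ with $\ga\in F(\ga)$, in which equivalent sentences receive the same set. We therefore call $\To$ an entrenchment relation too. Table~\ref{table:properties} lists the properties from \cite{Geo97} that we need, with their translations.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
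\begin{tabular}{p{2.7cm}p{4cm}p{4.2cm}}
Transitivity & $\ga\preceq\gb\preceq\gc$ gives $\ga\preceq\gc$ & $\ga\To\gb$ gives $F(\gb)\subseteq F(\ga)$\\
Right Monotonicity & $\ga\preceq\gb\vdash\gc$ gives $\ga\preceq\gc$ & $\ga\vdash\gb$ gives $F(\gb)\subseteq F(\ga)$\\
Bounded Right\newline Monotonicity & $\gc\preceq\ga$, $\gb\preceq\ga$\newline give $\gc\preceq\ga\lor\gb$ & $\ga\To\gb$ gives $F(\ga)\subseteq F(\ga\land\gb)$\\
Bounded Cut & $\gc\preceq\ga\lor\gb$, $\gb\preceq\ga$\newline give $\gc\preceq\ga$ & $\ga\To\gb$ gives $F(\ga\land\gb)\subseteq F(\ga)$\\
Right Conjunction & $\gc\preceq\ga$, $\gc\preceq\gb$ give $\gc\preceq\ga\land\gb$ & $F(\ga)\cap F(\gb)\subseteq F(\ga\lor\gb)$\\
Left Disjunction & $\gb\preceq\ga$, $\gc\preceq\ga$ give $\gb\lor\gc\preceq\ga$ & $F(\ga)$ is closed under $\land$\\
Weak Left\newline Disjunction & $\ga\lor\gb\preceq\ga$, $\ga\lor\gc\preceq\ga$\newline give $\ga\lor\gb\lor\gc\preceq\ga$ & $\{\theta\mid\ga\To\ga\land\theta\}$\newline is closed under $\land$
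\end{tabular}
\caption{Properties of entrenchment relations}\label{table:properties}
\end{table}

A relation is {\em monotone}, {\em disjunctive} or {\em weak disjunctive} if it satisfies Right Monotonicity, Left Disjunction or Weak Left Disjunction, respectively. Transitive relations are monotone, and monotone relations satisfy Bounded Right Monotonicity.

\section{Maxiconsistent Inference and Absorption}

\begin{definition}[\cite{Geo97}]
Let $\Coh(\ga)=\{\gc\mid\gc\not\preceq\neg\ga\}$. {\em Maxiconsistent inference} is given by: $\ga\sev\gb$ iff $\gb\in\Cn(U,\ga)$ for every theory $U$ maximal subject to $U\subseteq\Coh(\ga)$. {\em Weak maxiconsistent inference} is given by: $\ga\wev\gb$ iff $\gb\in U$ for every theory $U$ maximal subject to $\{\ga\to\gc\mid\gc\in U\}\subseteq\Coh(\ga)$.
\end{definition}

In \cite{Geo97} the maximal theories are eliminated under a disjunction hypothesis. We eliminate them in general. Say that an upward closed set $H$ {\em absorbs} $\gd$ if $\theta\land\gd\in H$ for all $\theta\in H$. The sentences absorbed by $H$ form a theory.

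\begin{theorem}\label{thm:absorb}
For every entrenchment relation,
\begin{enumerate}
\item $\ga\sev\gb$ iff $F(\ga)$ absorbs $\ga\to\gb$;
\item $\ga\wev\gb$ iff $\theta\land\gb\in F(\ga)$ for every $\theta\in F(\ga)$ with $\theta\vdash\ga$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ be upward closed. Then so is $\Gamma=\{\gc\mid\neg\gc\notin H\}$. We show that $\gd$ belongs to all maximal theories within $\Gamma$ iff $H$ absorbs $\gd$.

Suppose $\gd$ belongs to all of them. By Zorn's lemma each $\gc\in\Gamma$ lies in one of them, so $\gc\land\gd\in\Gamma$. Conversely, if $\Gamma$ is closed under conjunction with $\gd$, then $\Cn(U,\gd)\subseteq\Gamma$ for each theory $U\subseteq\Gamma$, so the maximal ones contain $\gd$. This closure property of $\Gamma$ says that $\gd\to\eta\in H$ implies $\eta\in H$, for all $\eta$. It implies absorption, by taking $\eta=\theta\land\gd$, and follows from absorption, by taking $\theta=\gd\to\eta$.

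For Part 1 take $H=F(\ga)$ and $\gd=\ga\to\gb$. For Part 2 take $H=\{\theta\mid\ga\To\ga\land\theta\}$ and $\gd=\gb$.
\end{proof}

The following is immediate. Its last two assertions are from \cite{Geo97}.

\begin{corollary}\label{cor:basic}
If $\ga\sev\gb$ then $\ga\wev\gb$, and if $\ga\wev\gb$ then $\ga\To\ga\land\gb$. For a weak disjunctive relation, $\ga\wev\gb$ iff $\ga\To\ga\land\gb$. For a disjunctive relation, $\sev$, $\wev$ and $\To$ coincide.
\end{corollary}

\section{Consequence Relations and their Representations}

A {\em nonmonotonic consequence relation} is a relation $\ev$ on $\cl$ such that $\{\gb\mid\ga\ev\gb\}$ is a theory that contains $\ga$ and depends only on the equivalence class of $\ga$. By Theorem~\ref{thm:absorb}, $\sev$ and $\wev$ are such relations. We recall four rules from \cite{KLM90}.
\begin{center}
\begin{tabular}{ll}
If $\ga\ev\gb$ and $\ga\land\gb\ev\gc$ then $\ga\ev\gc$. & (Cut)\\
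If $\ga\ev\gb$ and $\ga\ev\gc$ then $\ga\land\gb\ev\gc$. & (Cautious Monotonicity)\\
If $\ga_0\ev\ga_1\ev\cdots\ev\ga_n\ev\ga_0$ then $\ga_0\ev\ga_n$. & (Loop)\\
If $\ga\ev\gc$ and $\gb\ev\gc$ then $\ga\lor\gb\ev\gc$. & (Or)
\end{tabular}
\end{center}
A nonmonotonic consequence relation is {\em cumulative} if it satisfies the first two. A cumulative relation is {\em strongly cumulative} if it satisfies Loop, and {\em preferential} if it satisfies Or.

\begin{definition}
An entrenchment relation on some $\cl[S]$ {\em represents} a relation $\ev$ on $\cl$ if, for all $\ga,\gb\in\cl$, we have $\ga\ev\gb$ iff $\ga\sev\gb$.
\end{definition}

\subsection{Maxiconsistent Inference}

Let $K\subseteq\cl\times\cl$ be any set of conditionals.

\begin{definition}
Let $\tri$ be a preorder. A {\em $\tri$-chain} from $\ga$ to $\omega$ is a sequence $(\ga_1,\gb_1),\dots,(\ga_n,\gb_n)$ of members of $K$, with $n\ge0$, such that
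$$\ga\tri\ga_1\tri\cdots\tri\ga_n\tri\omega.$$
Its {\em body} is $\kappa=\bigwedge_i(\ga_i\to\gb_i)$ and its {\em residue} is $\omega\land\kappa$. We use three preorders on $\cl$.
\begin{itemize}
\item $\tri_m$ is $\vdash$.
\item $\tri_t$ is the least preorder $\tri$ such that $\ga\tri\gd$ whenever the residue of a $\tri$-chain from $\ga$ entails $\gd$.
\item $\tri_c$ is the least preorder $\tri$ such that $\ga\tri\gd$ whenever the residue of a $\tri$-chain from $\ga$ entails $\gd$ and $\gd\vdash\ga$.
\end{itemize}
For $x\in\{m,t,c\}$, an {\em $x$-chain} is a $\tri_x$-chain. The set $K^x$ consists of the pairs $(\ga,\gb)$ such that some $x$-chain from $\ga$ has an inconsistent residue, or some $x$-chain from $\ga$ to $\ga$ has a residue entailing $\gb$.
\end{definition}

Empty chains show that $\tri_t$ includes $\vdash$ and that $\tri_c$ includes $\equiv$. Also, $\ga\tri_c\gd$ implies $\gd\vdash\ga$. Chains of length one show that $K\subseteq K^x$, and that $\ga\tri_t\ga\land\gb$ for $(\ga,\gb)\in K$.

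In the following rules, $K$ is the relation $\ev$ itself.
\begin{description}
\item[$x$-Consistency.] If an $x$-chain from $\ga$ has an inconsistent residue, then $\ga\ev\bot$.
\item[Nested Loop.] If $\ga\tri_t\gc\tri_t\ga$ and $\gc\ev\gb$, then $\ga\ev\gc\to\gb$.
\item[Return.] If $\ga\tri_t\ga\land\gb$, then $\ga\ev\gb$.
\end{description}
Every instance of $\tri_x$ has a finite derivation, so each rule stands for a family of finitary Horn rules about $\ev$. We prove soundness first.

\begin{lemma}\label{lem:sound}
Let $\To$ be an entrenchment relation on $\cl[S]$ such that $\sev$ includes $K$.
\begin{enumerate}
\item Under Transitivity, $\sev$ includes $K^t$, and $\ga\tri_t\gd$ implies $\ga\To\gd$.
\item Under Bounded Cut, $\sev$ includes $K^c$.
\item Under Bounded Right Monotonicity, $\sev$ includes $K^m$. Moreover, if an $m$-chain from $\ga$ has a residue $\rho$ with $\rho\vdash\ga$, then $\ga\To\rho$.
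\end{enumerate}
\end{lemma}

\begin{proof}
For $\ga,\gd\in\cl$ write $\ga\inh\gd$ if $F(\gd)\subseteq F(\ga)$. This is a preorder included in $\To$. Given a chain from $\ga$ to $\omega$, put $\ga_0=\ga$, $\ga_{n+1}=\omega$ and
$$\rho_j=\omega\land\bigwedge_{j\le i\le n}(\ga_i\to\gb_i)\qquad(1\le j\le n+1).$$
Then $\ga_{n+1}\To\rho_{n+1}$. For $1\le j\le n$, Theorem~\ref{thm:absorb} gives
\begin{equation}\label{eq:step}
\text{if }\ga_j\inh\ga_{j+1}\text{ and }\ga_{j+1}\To\rho_{j+1}\text{ then }\ga_j\To\rho_j.
\end{equation}
Hence the residue of each $\inh$-chain from $\ga$ is in $F(\ga)$. Under Transitivity, $\inh$ therefore satisfies the closure condition defining $\tri_t$, and so includes $\tri_t$. Under Bounded Cut it includes $\tri_c$ for the same reason.

Assume Bounded Right Monotonicity, and take an $m$-chain with $\rho_1\vdash\ga$. For $1\le j\le n+1$ we have $\rho_j\land\neg\ga_{j-1}\vdash\rho_1\vdash\ga\vdash\ga_{j-1}$, so $\rho_j\vdash\ga_{j-1}$. Thus $\ga_j\To\rho_j$ gives $\ga_j\To\ga_{j-1}$, and then $F(\ga_j)\subseteq F(\ga_j\land\ga_{j-1})=F(\ga_{j-1})$. By (\ref{eq:step}) and downward induction, the chain is a $\inh$-chain.

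In all three cases, then, a chain witnessing $(\ga,\gb)\in K^x$ is a $\inh$-chain. If its residue is inconsistent, $F(\ga)$ contains every sentence and $\ga\sev\gb$. Otherwise it ends at $\ga$, so $F(\ga_i)=F(\ga)$ for all $i$. Then $F(\ga)$ absorbs the body, which entails $\ga\to\gb$.
\end{proof}

All our representations come from one construction. A {\em marking} is a set $M$ of pairs $(\omega,\mu)$, with $\omega\in\cl$ and $\mu\in\cl[S]$, such that $\mu$ and $\omega$ have the same consequences in $\cl$, and every $\omega\in\cl$ occurs as a first component. For $(\omega,\mu)\in M$ and $\kappa,\gd\in\cl$ we then have
\begin{equation}\label{eq:mark}
\mu\land\kappa\vdash\gd\quad\text{iff}\quad\omega\land\kappa\vdash\gd.
\end{equation}

\begin{definition}
The {\em canonical relation} for $K$, $x$ and $M$ is defined on $\cl[S]$ as follows. We have $\varphi\To\psi$ iff $\varphi\vdash\psi$, or there are an $x$-chain from some $\ga$ to some $\omega$, with body $\kappa$, and a pair $(\omega,\mu)\in M$, such that $\varphi\vdash\ga$ and $\mu\land\kappa\vdash\psi$. When $x=c$ we require $\varphi\equiv\ga$ instead of $\varphi\vdash\ga$.
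\end{definition}

If $\varphi\in\cl$, then $\varphi\To\psi$ is always witnessed by a chain from $\varphi$ itself. In the first case take the empty chain from $\varphi$ to $\varphi$, and in the second use $\varphi\tri_x\ga$.

\begin{lemma}\label{lem:canonical}
The canonical relation is an entrenchment relation whose maxiconsistent inference includes $K$. It is monotone if $x=m$, is transitive if $x=t$, and satisfies Bounded Cut if $x=c$.
\end{lemma}

\begin{proof}
It is clearly an entrenchment relation, and monotone if $x\ne c$. Let $(\ga,\gb)\in K$ and $\ga\To\psi$. Prefixing $(\ga,\gb)$ to a witnessing chain from $\ga$ gives $\ga\To\psi\land(\ga\to\gb)$. Hence $\ga\sev\gb$.

Let $x=t$ and $\varphi\To\psi\To\chi$. If either step is an entailment, then $\varphi\To\chi$ is clear. Otherwise let $\ga,\omega,\kappa,\mu$ witness the first step, and a chain from $\ga'$ the second. Then $\mu\land\kappa\vdash\psi\vdash\ga'$, so $\ga\tri_t\ga'$ by (\ref{eq:mark}). The second chain is thus a chain from $\ga$, and $\varphi\To\chi$.

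Let $x=c$, $\varphi\To\psi$ and $\varphi\land\psi\To\chi$. If $\varphi\vdash\psi$ there is nothing to prove, so let $\ga,\omega,\kappa,\mu$ witness the first step. Since $\mu\vdash\omega\vdash\ga\equiv\varphi$, we have $\mu\land\kappa\vdash\varphi\land\psi$. This settles the case $\varphi\land\psi\vdash\chi$. Otherwise the second step uses a chain from some $\ga'\equiv\varphi\land\psi$. By (\ref{eq:mark}), $\omega\land\kappa\vdash\ga'\vdash\ga$. So $\ga\tri_c\ga'$, and again the second chain is a chain from $\ga$.
\end{proof}

The canonical relation may infer too much. We prevent this by marking each endpoint with an atom of its own.

\begin{lemma}\label{lem:exact}
Let $S=\{s_\omega\mid\omega\in\cl\}$ and $M=\{(\omega,\omega\land s_\omega)\mid\omega\in\cl\}$. Then the canonical relation for $K$, $x$ and $M$ represents $K^x$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:canonical}, $\sev$ includes $K^x$. Suppose $\ga\sev\gb$ with $\ga,\gb\in\cl$. The empty chain gives $\ga\To\ga\land s_\ga$, so $\ga\To\gb\land s_\ga$ by absorption. Hence some chain from $\ga$, with endpoint $\omega$ and body $\kappa$, satisfies
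$$\omega\land s_\omega\land\kappa\vdash\gb\land s_\ga.$$
If $\omega$ and $\ga$ are different sentences, substitute $\top$ for $s_\omega$ and $\bot$ for $s_\ga$. This shows that the residue is inconsistent. If $\omega=\ga$, substitute $\top$ for $s_\ga$. This shows that the residue entails $\gb$. In both cases $(\ga,\gb)\in K^x$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\ev$ be a nonmonotonic consequence relation on $\cl$, and allow entrenchment relations on extensions of $\cl$ by new atoms.
\begin{enumerate}
\item $\ev$ is represented by a transitive entrenchment relation iff it satisfies Nested Loop and $t$-Consistency.
\item $\ev$ is represented by a monotone entrenchment relation iff it is represented by one satisfying Bounded Right Monotonicity, iff it satisfies $m$-Consistency.
\item $\ev$ is represented by an entrenchment relation satisfying Bounded Cut iff it satisfies $c$-Consistency.
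\end{enumerate}
For any $K$, the least nonmonotonic consequence relations that include $K$ and satisfy these rules are $K^t$, $K^m$ and $K^c$, respectively.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sound}, \ref{lem:canonical} and~\ref{lem:exact}, $K^x$ is the least relation that includes $K$ and is representable in the corresponding sense. Now let $K$ be $\ev$. It remains to show that the rules hold iff $K^x\subseteq K$.

The inclusion gives $x$-Consistency directly. For $x=t$ it gives Nested Loop, by the chain $(\gc,\gb)$ from $\ga$ to $\ga$. Conversely, assume the rules. Inconsistent residues are covered by $x$-Consistency. For a chain from $\ga$ to $\ga$ we have $\ga\ev\ga_i\to\gb_i$ for every $i$. This is Nested Loop if $x=t$, and follows from $\ga_i\equiv\ga$ otherwise. Thus $\ga$ infers the residue and all its consequences.
\end{proof}

\subsection{Simultaneous Representation in the Same Language}

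\begin{theorem}\label{thm:same}
Let $\ev$ be a nonmonotonic consequence relation on $\cl$.
\begin{enumerate}
\item There is a weak disjunctive transitive entrenchment relation on $\cl$ for which $\ev$, $\sev$ and $\wev$ coincide iff $\ev$ satisfies Return.
\item There is a weak disjunctive monotone entrenchment relation on $\cl$ for which $\ev$, $\sev$ and $\wev$ coincide iff $\ev$ satisfies Cautious Monotonicity.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose such a relation exists. By Corollary~\ref{cor:basic}, $\ga\ev\gb$ iff $\ga\To\ga\land\gb$. In Part 1, Return follows from Lemma~\ref{lem:sound}(1). In Part 2, $\ga\ev\gb$ and $\ga\ev\gc$ give $\ga\To\ga\land\gb\land\gc$. By monotonicity $\ga\land\gb\To\ga\land\gb\land\gc$, that is, $\ga\land\gb\ev\gc$.

Conversely, take the canonical relation for $\ev$ with $S=\emptyset$ and $M=\{(\omega,\omega)\mid\omega\in\cl\}$. Use $x=t$ in Part 1 and $x=m$ in Part 2. By Lemma~\ref{lem:canonical} and Corollary~\ref{cor:basic}, each of
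$$\ga\ev\gb,\qquad\ga\sev\gb,\qquad\ga\wev\gb,\qquad\ga\To\ga\land\gb$$
implies the next. It suffices to show that the last implies the first, since this also yields Weak Left Disjunction. So let an $x$-chain from $\ga$ have a residue entailing $\ga\land\gb$.

In Part 1 we get $\ga\tri_t\ga\land\gb$, and Return applies. In Part 2, regard $\ev$ itself as a disjunctive entrenchment relation in contrapositive form. Its maxiconsistent inference is $\ev$, and Cautious Monotonicity says that it satisfies Bounded Right Monotonicity. Lemma~\ref{lem:sound}(3), applied to this relation, gives $\ga\ev\gb$.
\end{proof}

\subsection{Comparison with the Cumulative Systems}

Let $\mathbf{NM}$, $\mathbf C$, $\mathbf{SC}$ and $\mathbf P$ be the classes of all, of cumulative, of strongly cumulative and of preferential nonmonotonic consequence relations. Let $\mathbf D$ and $\mathbf{CM}$ be the subclasses of $\mathbf{NM}$ defined by Cut and by Cautious Monotonicity. The new subclasses are $\mathbf{RT}$ (Return), $\mathbf{NL}$ (Nested Loop and $t$-Consistency), $\mathbf{MC}$ ($m$-Consistency) and $\mathbf{CC}$ ($c$-Consistency).

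\begin{lemma}\label{lem:cycle}
Every member of $\mathbf{NL}$ is strongly cumulative. So is the weak maxiconsistent inference of every transitive entrenchment relation.
\end{lemma}

\begin{proof}
It suffices to show that the members of any cycle $\ga_0\ev\cdots\ev\ga_n\ev\ga_0$ have the same consequences. This gives Loop, and the cycle $\ga\ev\ga\land\gb\ev\ga$ gives Cut and Cautious Monotonicity. By symmetry we need only derive $\ga_0\ev\gb$ from $\ga_j\ev\gb$.

In $\mathbf{NL}$ all the $\ga_i$ are $\tri_t$-equivalent. By Nested Loop, $\ga_0$ infers each $\ga_i\to\ga_{i+1}$ and $\ga_j\to\gb$, and hence $\gb$.

For $\wev$, Corollary~\ref{cor:basic} and Transitivity show that all the sets $F(\ga_i)$ are one set $F$. Let $\theta\in F$ entail $\ga_0$. Repeated use of Theorem~\ref{thm:absorb}(2) gives $\theta\land\ga_1\land\dots\land\ga_j\land\gb\in F$, so $\theta\land\gb\in F$.
\end{proof}

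We build examples as follows. For a set $G$ of pairs, let $\ga\To_G\theta$ mean that $\ga\vdash\theta$, or that $\ga\vdash\lambda$ and $\mu\vdash\theta$ for some $(\lambda,\mu)\in G$. This is a monotone entrenchment relation. It is transitive provided that
\begin{equation}\label{eq:G}
(\lambda,\mu),(\lambda',\mu')\in G\text{ and }\mu\vdash\lambda'\text{ imply }\lambda\To_G\mu'.
\end{equation}
Note also that $\Cn(\mu)$ absorbs exactly the consequences of $\mu$.

\begin{theorem}\label{thm:strict}
We have
$$\mathbf P\subseteq\mathbf{RT}\subseteq\mathbf{NL}\subseteq\mathbf{SC},\qquad
\mathbf{CM}\subseteq\mathbf{MC}\subseteq\mathbf{NM},\qquad
\mathbf D\subseteq\mathbf{CC}\subseteq\mathbf{NM}.$$
If $\cl$ is classical with infinitely many atoms, all these inclusions are proper, and $\mathbf{NL}$ is not definable within $\mathbf{SC}$ by Horn rules with a bounded number of premises.
\end{theorem}

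\begin{proof}
Let $\ev$ be preferential, and define $\ga\To\theta$ by $\ga\lor\theta\ev\theta$. This relation includes $\vdash$ and is transitive \cite{KLM90}, so it is a transitive entrenchment relation (the one used in \cite{Geo97} and \cite{Geo99}). If $\ga\ev\gb$, then $\ga\lor\theta\ev\ga\to\gb$ by Or. As $\ga\lor(\theta\land(\ga\to\gb))\equiv\ga\lor\theta$, the set $F(\ga)$ absorbs $\ga\to\gb$. By Lemma~\ref{lem:sound}(1), $\tri_t$ is included in $\To$, and Return follows.

Return clearly implies $t$-Consistency. The premises of Nested Loop give $\ga\tri_t\ga\land(\gc\to\gb)$, so Return implies that rule too. Lemma~\ref{lem:cycle} gives $\mathbf{NL}\subseteq\mathbf{SC}$. Regarding a consequence relation as its own entrenchment relation, we get $\mathbf{CM}\subseteq\mathbf{MC}$ and $\mathbf D\subseteq\mathbf{CC}$ from Theorem~\ref{thm:main}.

For the rest, take consistent and mutually exclusive sentences $e_0,e_1,\dots$, and write $e_{01}$ for $e_0\lor e_1$, and so on. Each of the sets $G$ and $G_i$ below satisfies (\ref{eq:G}).

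\smallskip
{\em $\mathbf P\ne\mathbf{RT}$.} Let $G=\{(e_{01},e_0),(e_{02},e_0)\}$ and let $\ev$ be the maxiconsistent inference of $\To_G$. If $\ga\To_G\ga\land\gb$, then either $\ga\vdash\gb$, or $e_0\vdash\ga\land\gb$ and $F(\ga)=\Cn(e_0)$. In both cases $\ga\ev\gb$. So Return holds by Lemma~\ref{lem:sound}(1). Or fails, since $e_{01}$ and $e_{02}$ infer $e_0$ and $e_{012}$ does not.

\smallskip
{\em $\mathbf{RT}\ne\mathbf{NL}$.} Let
\begin{align*}
K&=\{(e_{012},e_{01}),\ (e_{013},e_{01}),\ (e_{0123},e_{023})\},\\
G&=\{(e_{012},e_{0}),\ (e_{013},e_{0}),\ (e_{0123},e_{023})\}.
\end{align*}
In the order listed, $K$ is a $t$-chain from $e_{01}$ to $e_{0123}$ with residue equivalent to $e_0$. For $\To_G$ we have $F(e_{012})=F(e_{013})=\Cn(e_0)$ and $F(e_{0123})=\Cn(e_{023})$, so its maxiconsistent inference includes $K$. By Lemma~\ref{lem:sound}(1), neither $e_{01}\tri_t\bot$ nor $e_{0123}\tri_t e_{01}$ holds. So a chain from $e_{01}$ to itself uses only the first two conditionals, and has residue equivalent to $e_{01}$. Hence $(e_{01},e_0)\notin K^t$, and $K^t$ violates Return.

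\smallskip
{\em $\mathbf{NL}\ne\mathbf{SC}$.} Let $n\ge2$, $d=e_1\lor\dots\lor e_n$ and
$$G=\{(e_0\lor e_1,e_0),\dots,(e_0\lor e_n,e_0),\ (e_0\lor d,d)\}.$$
The weak maxiconsistent inference $\ev_n$ of $\To_G$ is strongly cumulative by Lemma~\ref{lem:cycle}. Put $f(\ga)=\mu$ if $\mu\vdash\ga\vdash\lambda$ for some $(\lambda,\mu)\in G$; this determines $\mu$. Otherwise put $f(\ga)=\ga$. A sentence $\theta$ entailing $\ga$ is in $F(\ga)$ iff $f(\ga)\vdash\theta$. Hence $\ga\ev_n\gb$ iff $f(\ga)\vdash\gb$. Over $\ev_n$, the list $G$ is a $t$-chain from $e_0$ to $e_0\lor d$ with inconsistent residue. Since $f(e_0)=e_0$, $t$-Consistency fails. The case $n=2$ is the example of the Introduction.

\smallskip
{\em Bounded rules.} We show that $\ev_n$ satisfies every instance of a Horn rule that has fewer than $n$ premises and is valid in $\mathbf{NL}$. Each pair in $\ev_n$ is an entailment, or follows from a single member of $G$ in every cumulative relation. So if the premises hold in $\ev_n$, then for some $i$ they all lie in $K_i^t$, where $K_i=G\setminus\{(e_0\lor e_i,e_0)\}$. The conclusion then lies in $K_i^t$ too, and it suffices to show that $\ev_n$ includes $K_i^t$.

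Let $G_i=K_i\cup\{(e_0\lor e_j,e_i)\mid 1\le j\le n,\ j\ne i\}$. For $\To_{G_i}$ we have $F(e_0\lor e_j)=\Cn(e_0)\cup\Cn(e_i)$ when $j\ne i$, and $F(e_0\lor d)=\Cn(d)$. Its maxiconsistent inference includes $K_i$, so the preorder $\tri_t$ of $K_i$ is included in $\To_{G_i}$. Thus chains from consistent sentences have consistent residues. If $(\lambda,\mu)\in K_i$ occurs in a chain from $\ga$ to $\ga$, then $\ga\To_{G_i}\lambda\To_{G_i}\ga$. For $\mu=d$ this gives $d\vdash\ga\vdash e_0\lor d$. For $\mu=e_0$ it gives $\ga\vdash e_0\lor e_k$ for some $k\ne i$, and therefore $e_0\vdash\ga$. Either way $f(\ga)=\mu$. So $f(\ga)$ entails the residue, as required.

\smallskip
{\em The remaining inclusions.} For $K=\{(e_{012},e_0)\}$, every $m$-chain from $e_{01}$ has a residue that follows from $e_0$, and the only one ending at $e_{01}$ is empty. So $K^m$ omits $(e_{01},e_0)$ and violates Cautious Monotonicity. For $K=\{(e_{012},e_{01}),(e_{01},e_0)\}$, induction on $\tri_c$ shows that every $c$-chain from a consequence of $e_0$ has a residue that follows from $e_0$. A $c$-chain from $e_{012}$ to itself uses only the first conditional. So $K^c$ omits $(e_{012},e_0)$ and violates Cut. Finally, the least member of $\mathbf{NM}$ containing $(e_{012},e_0)$ and $(e_{01},e_1)$ is in neither $\mathbf{CC}$ nor $\mathbf{MC}$. Indeed, these two pairs form a $c$-chain from $e_{012}$ to $e_{01}$, and in reverse order an $m$-chain from $e_{01}$ to $e_{012}$, and both residues are inconsistent.
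\end{proof}

\subsection{The Number of New Atoms}\label{sec:atoms}

In the rest of Section 4 the language is classical. Let $\nu(n)$ be the least number of new atoms with which every member of $\mathbf{NL}$ over $n$ atoms can be represented by a transitive relation. The size of $\nu(n)$ is governed by the subsequence order on words. Higman's lemma \cite{Hig52} says that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.

\begin{lemma}\label{lem:ramsey}
Let $\Sigma$ be a finite set. Let $I$ be the set of positive integers, or $\{1,\dots,N\}$ with $N$ sufficiently large in terms of $|\Sigma|$. Suppose a map $\chi_y:y\to\Sigma$ is given for each nonempty finite proper subset $y$ of $I$. Then $\chi_z$ extends $\chi_y$ for some $y\subsetneq z$.
\end{lemma}

\begin{proof}
Let $I$ be infinite, and read $\chi_y$ in increasing order as a word. Ramsey's theorem gives infinite sets $H_1\supseteq H_2\supseteq\cdots$ such that all $k$-element subsets of $H_k$ have the same word $u_k$. By Higman's lemma, $u_k$ is a subsequence of $u_l$ for some $k<l$. Take an $l$-element set $z\subseteq H_l$, and let $y$ consist of its elements at the positions of that subsequence. Then $y\subseteq H_k$, so $\chi_z$ extends $\chi_y$. By K\"onig's lemma, counterexamples for arbitrarily large $N$ would give a counterexample for infinite $I$.
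\end{proof}

\begin{theorem}\label{thm:lower}
$\nu(n)$ tends to infinity. Over a countably infinite set of atoms, some member of $\mathbf{NL}$ is not represented by any transitive entrenchment relation with finitely many new atoms.
\end{theorem}

\begin{proof}
We treat both cases together. Fix two atoms $v$ and $q$. If there are $n\ge3$ atoms, let $I=\{1,\dots,2^{n-2}\}$, let the $p_i$ ($i\in I$) be the complete conjunctions of literals in the other atoms, and let $X$ be the set of all valuations. In the infinite case let $I$ be the positive integers, let the $p_i$ be the other atoms, and let $X$ consist of the valuations making exactly one $p_i$ true. Write $\vdash_X$ and $\Cn_X$ for consequence over the valuations in $X$, or over all their extensions when new atoms are present.

Let $y,z$ range over the nonempty finite proper subsets of $I$. Put
$$v_y=v\land\bigvee_{i\in y}p_i,\qquad a_y=v_y\lor(\neg v\land p_{|y|}).$$
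Let $K$ consist of $(\top,v)$ and, for all $y$, the pairs
$$(a_y\lor q,\ a_y),\qquad(a_y\lor\neg q,\ a_y),\qquad(a_y,\theta)\ \text{ for }\theta\in\cl\text{ true on }X.$$

We first show that $(a_y,v_y)\notin K^t$. Let $G$ consist of $(\top,v)$ and all pairs $(a_y\lor q,v_y)$ and $(a_y\lor\neg q,v_y)$, and define $\To_G$ with $\vdash_X$ in place of $\vdash$. Over $X$, the sentence $v$ entails neither $a_z\lor q$ nor $a_z\lor\neg q$, and $v_y$ entails one of them only if $y\subseteq z$. Hence (\ref{eq:G}) holds, and
$$F(\top)=\Cn_X(v),\qquad F(a_y)=F(a_y\lor q)=F(a_y\lor\neg q)=\Cn_X(v_y).$$
So the maxiconsistent inference of $\To_G$ includes $K$, and $\tri_t$ is included in $\To_G$. It follows that $a_y\tri_t\bot$ fails, and that a chain from $a_y$ to itself uses only conditionals with index $y$. The residue of such a chain is true at the valuations in $X$ satisfying $\neg v\land p_{|y|}$, so it does not entail $v_y$.

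Now suppose a transitive relation $\To$ on $\cl[S]$ represents $K^t$, with $S$ finite, and let $F_y$ be its set $F(a_y)$. By Corollary~\ref{cor:basic} and Transitivity, $F_y=F(a_y\lor q)=F(a_y\lor\neg q)$. So $F_y$ absorbs $q\to a_y$ and $\neg q\to a_y$, and hence $a_y$. It then absorbs every $\theta\in\cl$ true on $X$. A sentence of $\cl[S]$ follows from the conjunction of its substitution instances in $\cl$, so $F_y$ is upward closed under $\vdash_X$. As $v\in F(\top)\subseteq F_y$, we get $v\land a_y\in F_y$, that is, $v_y\in F_y$. Therefore $y\subseteq z$ implies $a_y\To a_z$, and so $F_z\subseteq F_y$.

Since $(a_y,v_y)\notin K^t$, there is $\gc_y\in F_y$ with $\gc_y\land(a_y\to v_y)\notin F_y$. For $i\in y$, the two valuations in $X$ satisfying $v\land p_i$ differ only at $q$. Fix the other atoms of $\cl$ at these values, and let $\chi_y(i)$ be the resulting truth table of $\gc_y$ as a function of $q$ and $S$. There are $2^{2^{|S|+1}}$ such tables.

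If $I$ is infinite, or large in terms of $|S|$, Lemma~\ref{lem:ramsey} gives $y\subsetneq z$ with $\chi_z$ extending $\chi_y$. Now $\gc_z\land a_z\in F_z\subseteq F_y$, so $\gc_z\land a_z\land a_y\in F_y$. Because $|y|\ne|z|$, we have $a_z\land a_y\vdash_X v_y$. By the choice of $y$ and $z$, we have $\gc_z\land v_y\vdash_X\gc_y$. Thus $\gc_y\land v_y\in F_y$, contrary to the choice of $\gc_y$.
\end{proof}

The growth of $\nu$ is nevertheless very slow. Let $b(k)$ be the greatest length of a word $x_1x_2\cdots$ over $k$ letters in which no block $x_i\cdots x_{2i}$ is a subsequence of a later block $x_j\cdots x_{2j}$. H.~Friedman \cite{Fri01} proved that $b(3)>A_7(184)$. Here $A_7$ is the seventh function of the Ackermann hierarchy that begins with doubling, exponentiation and iterated exponentiation.

\begin{theorem}\label{thm:upper}
If $r\ge1$ and $2^{n+1}\le b(2^r-1)$, then $\nu(n)\le r$. In particular, two new atoms suffice whenever $2^{n+1}\le A_7(184)$.
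\end{theorem}

\begin{proof}
Take $r$ new atoms and use their $2^r$ valuations as letters. There are words $u_1,\dots,u_{2^n}$, with $u_k$ of length $k$, none a subsequence of another: reserve one letter for $u_1$, and use the blocks of a longest word as above over the other letters.

Identify sentences with their sets of models, and order the valuations of $\cl$ linearly. For a nonempty set $y$ of valuations of $\cl$, let $c_y\in\cl[S]$ have as its models the $j$th element of $y$ paired with the $j$th letter of $u_{|y|}$, for $1\le j\le|y|$. Then $c_y$ and $y$ have the same consequences in $\cl$, and no consistent sentence of $\cl$ entails $c_y$.

Let $\ev$ be in $\mathbf{NL}$. For a nonempty set $y$ and a valuation $w$, call $(y,w)$ {\em admissible} if $y\lor w\tri_t y$, and $w$ satisfies $\gc\to\gd$ whenever $\gc\ev\gd$ and $y\tri_t\gc\tri_t y$. Let $M$ consist of all pairs $(\omega,\omega)$, and all pairs $(y\lor w,\ c_y\lor w)$ with $(y,w)$ admissible. The canonical relation for $\ev$, $t$ and $M$ is transitive, and its maxiconsistent inference includes $\ev$.

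Suppose $\ga\ev\gb$ fails. Choose a valuation $w$ that satisfies everything $\ga$ infers and falsifies $\gb$. Choose a minimal $y\subseteq\ga$ with $\ga\tri_t y$. By $t$-Consistency, $y$ is nonempty. We have $y\lor w\vdash\ga\tri_t y$, and with Nested Loop this shows that $(y,w)$ is admissible. The empty chain from $\ga$ to $y\lor w$ gives $\ga\To c_y\lor w$.

If $\ga\sev\gb$, absorption gives $\ga\To c_y$. So there are a chain from $\ga$ to $\omega$, with body $\kappa$, and $(\omega,\mu)\in M$, such that $\mu\land\kappa\vdash c_y$. By (\ref{eq:mark}) and the minimality of $y$, we have $\omega\land\kappa=y$. Since $y\not\vdash c_y$, the pair cannot be $(\omega,\omega)$. So it is $(z\lor w',\ c_z\lor w')$ with $(z,w')$ admissible.

From $w'\land\kappa\vdash c_y$ we see that $w'$ falsifies $\kappa$, and hence $z\land\kappa=y$. From $c_z\land\kappa\vdash c_y$ we see that $u_{|y|}$ is a subsequence of $u_{|z|}$, and hence $z=y$. But then $y\vdash\ga$ and $\omega\tri_t y$, so all antecedents in the chain are $\tri_t$-equivalent to $y$. By admissibility $w'$ satisfies $\kappa$, a contradiction.
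\end{proof}

The next corollary shows that our rules are complete also when new atoms are forbidden, and that no choice of finitary rules could remove the new atoms from Theorem~\ref{thm:main}(1). A {\em finitary condition} is a finite Boolean combination of assertions $\ga\ev\gb$. This covers the instances of Horn and non-Horn rules alike.

\begin{corollary}
Let $\cl$ have a countably infinite set of atoms, and let $\mathcal T$ be the class of maxiconsistent inference relations of transitive entrenchment relations on $\cl$ itself. A finitary condition holds throughout $\mathcal T$ iff it holds throughout $\mathbf{NL}$. No set of finitary conditions defines $\mathcal T$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:lower}, $\mathcal T$ is a proper subclass of $\mathbf{NL}$. Suppose a member of $\mathbf{NL}$ violates a finitary condition, and let $\cl_0$ be generated by the atoms of that condition. The restriction of the relation to $\cl_0$ still satisfies the rules. By Lemma~\ref{lem:exact} it is represented by a transitive relation on $\cl_0[S]$ with $S$ countably infinite, and we may take $S$ to be the remaining atoms of $\cl$. So a member of $\mathcal T$ violates the condition. Both assertions follow.
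\end{proof}

\subsection{Entailment}

Let $\cl$ have a countably infinite set of atoms. Say that a finite set $K$ {\em transitively entails} $(\ga,\gb)$ if every member of $\mathcal T$ that includes $K$ contains $(\ga,\gb)$.

\begin{theorem}\label{thm:complexity}
Transitive entailment is $\Sigma^p_2$-complete.
\end{theorem}

\begin{proof}
Work in the language generated by the atoms of the input, and use the other atoms as $S$. By Lemmas~\ref{lem:sound} and~\ref{lem:exact}, the question is whether $(\ga,\gb)\in K^t$.

\smallskip
{\em Membership.} Let $A$ consist of $\ga$, $\bot$ and the antecedents in $K$. Let $R$ be the least preorder on $A$ such that $\gc\mathrel R\gd$ whenever an $R$-chain from $\gc$ has a residue entailing $\gd$. Clearly $R$ is included in $\tri_t$. Define $\varphi\To\psi$ to mean that $\varphi\vdash\psi$, or that $\varphi$ entails some $\gc\in A$ and an $R$-chain from $\gc$ has a residue entailing $\psi$. The proof of Lemma~\ref{lem:canonical} applies unchanged, so this is a transitive entrenchment relation whose maxiconsistent inference includes $K$. On $A$ it is included in $R$. By Lemma~\ref{lem:sound}(1), $R$ is therefore the restriction of $\tri_t$ to $A$.

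Thus $(\ga,\gb)\in K^t$ iff $\ga\mathrel R\bot$, or an $R$-chain from $\ga$ to $\ga$ has a residue entailing $\gb$. Repetitions can be deleted from a chain, so chains of length at most $|K|$ suffice. Guess a list of at most $|A|^2$ pairs, each justified by reflexivity, by transitivity, or by a chain along earlier pairs. Guess also the final chain, if one is needed. Checking the guess takes polynomially many tests of classical validity. Hence the problem is in $\Sigma^p_2$.

\smallskip
{\em Hardness.} We reduce from the truth problem for formulas $\exists x_1\dots x_n\forall\bar y\,\varphi$ with $n\ge1$, which is $\Sigma^p_2$-complete \cite{Sto76}. Choose consistent, mutually exclusive sentences $g,h,c_0$ and $c_i^0,c_i^1$ ($1\le i\le n$), of polynomial size, in atoms other than the $x_i$ and $\bar y$. Write $x_i^1=x_i$ and $x_i^0=\neg x_i$. For $1\le i\le n$ and $e\in\{0,1\}$ put
\begin{gather*}
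c_i=c_i^0\lor c_i^1,\qquad\tau=h\land\neg\varphi,\\
a_i^e=c_{i-1}\lor c_i^e\lor(\tau\land\neg x_i^e),\qquad a_{n+1}=c_n\lor g\lor\tau.
\end{gather*}
Let $K$ consist of all pairs $(a_i^e,c_i^e)$, together with $(a_{n+1},g\lor\tau)$ and $(g,\bot)$. The query is $(c_0,\bot)$.

Suppose the values $e_1,\dots,e_n$ make $\forall\bar y\,\varphi$ true. The conditionals with antecedents $a_1^{e_1},\dots,a_n^{e_n},a_{n+1}$ form a $t$-chain from $c_0$ to $a_{n+1}$, because $c_0$ entails the first antecedent and each $c_i^{e_i}$ entails the next one. The residue entails $g\lor(\tau\land\bigwedge_i x_i^{e_i})$, whose second disjunct is inconsistent. So $c_0\tri_t g\tri_t\bot$, and $(c_0,\bot)\in K^t$.

Suppose instead that the formula is false. Then $\tau\land\bigwedge_i x_i^{e_i}$ is consistent for all $e_1,\dots,e_n$. Give $c_0$ level $0$, give $a_i^e$ level $i$, and give $a_{n+1}$ level $n+1$. Define a preorder on $A$ by letting $\gc\mathrel{R'}\gd$ iff $\gc=\gd$, or $\gc\in\{g,\bot\}$, or both have levels and that of $\gc$ is smaller. We check that $R'$ satisfies the closure condition defining $R$. Only chains from sentences with a level need attention. Such a chain, including its endpoint, visits at most one sentence on each level, and none above the level of the endpoint.
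\begin{itemize}
\item If it ends at $c_0$, its residue is equivalent to $c_0$. Within $A$ this entails only $c_0$ and sentences of level $1$.
\item If it ends at $a_i^e$, its residue follows from $c_i^e$. Within $A$ this entails only $a_i^e$ and sentences of level $i+1$.
\item If it ends at $a_{n+1}$, its residue follows from $g$, and also from $\tau\land\bigwedge_i x_i^{e_i}$ for any values $e_i$ agreeing with the antecedents used. The only member of $A$ that follows from both is $a_{n+1}$.
\end{itemize}
In each case the endpoint, and hence the starting point, is $R'$-related to every member of $A$ that the residue entails. So $R\subseteq R'$. Therefore $c_0\mathrel R\bot$ fails, and the only chain from $c_0$ to itself is empty. Hence $(c_0,\bot)\notin K^t$.
\end{proof}

\section{Conclusion}

Seven basic classes of entrenchment relations are listed in \cite{Geo97}. We can now say what each of them represents when no disjunction property is added. Below, Acyclicity means that $\ga_0\preceq\ga_n\preceq\dots\preceq\ga_1\preceq\ga_0$ implies $\ga_n\preceq\ga_0$.

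\begin{corollary}
With new atoms allowed, the entrenchment relations having the properties on the left represent exactly the consequence relations in the class on the right.
\begin{center}\upshape
\begin{tabular}{rll}
1. & no further property & $\mathbf{NM}$\\
2. & Bounded Cut & $\mathbf{CC}$\\
3. & Bounded Right Monotonicity (or Right Monotonicity) & $\mathbf{MC}$\\
4. & Bounded Cut and Bounded Right Monotonicity & $\mathbf C$\\
5. & the properties in 4 and Acyclicity & $\mathbf{SC}$\\
6. & Transitivity & $\mathbf{NL}$\\
7. & Transitivity and Right Conjunction & $\mathbf P$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Rows 2, 3 and 6 are Theorem~\ref{thm:main}. The others come from \cite{Geo97}. There, maxiconsistent inference is shown to map the relations of rows 1 and 7 onto $\mathbf{NM}$ and $\mathbf P$, and the disjunctive relations of rows 4 and 5 onto $\mathbf C$ and $\mathbf{SC}$. These four classes are preserved by restriction to a sublanguage. Moreover, the relations of rows 4 and 5 are all disjunctive. Indeed, $\ga\To\gb$ and $\ga\To\gc$ give $\ga\land\gb\To\gc$, and then $\gb\land\gc\in F(\ga\land\gb\land\gc)\subseteq F(\ga\land\gb)\subseteq F(\ga)$.
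\end{proof}

\end{document}
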